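# Personalized PageRank in Near-Linear Storage: Cube-Root Time for One Random Endpoint, and Worst-Case Bounds at Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional estimators such as FAST-PPR approximate the Personalized PageRank $\pi_s(t)$ at threshold $\delta$ in $\tilde O(\sqrt{d/\delta})$ time, on a directed graph with $n$ nodes and $m=dn$ edges. This bound is an average over uniformly random targets. For popular targets, no index-free algorithm improves on $\min\{m,1/\delta\}$ in general.

We give an index of $\tilde O(m)$ words with expected query time $\tilde O((m/\delta)^{1/3})$ whenever one endpoint is drawn from a distribution known at preprocessing time and the other is fixed arbitrarily. On sparse graphs with $\delta=1/n$, this is $\tilde O(n^{2/3})$.

For arbitrary pairs and any $T\le\min\{n,1/\delta\}$, we obtain worst-case time $\tilde O(T)$ with $\tilde O(m+n^2/(\delta T^2))$ words. At $\delta=1/n$, we show that every directed graph has an index of $\tilde O(m)$ words answering every query in $\tilde O(n^{6/7})$ time. Throughout, the teleport probability and relative error are constants, and preprocessing takes polynomial time.

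## 1 Introduction

Personalized PageRank (PPR) ranks the results of a search from the viewpoint of the searcher. Lofgren, Banerjee, Goel and Seshadhri [1] showed that one score can be estimated by working backward from the target and forward from the source, in $\tilde O(\sqrt{d/\delta})$ time for a uniformly random target.

They also observed that real searches favor popular targets, which are exactly the targets for which the backward step is slow. Their remedy is to store that step for every target, which gives query time $\tilde O(T)$ with $O(m/(\delta T))$ words. If the storage may not exceed the size of the graph, this is no faster than Monte Carlo. We therefore study the following problem:

> *Using about as much storage as the graph itself, estimate $\pi_s(t)$ in much less than $1/\delta$ time, however popular $t$ is.*

Some index is necessary. Without one, $\Omega(\min\{m,1/\delta\})$ time is required, even on average over the source [4, Theorem 4.1 and Lemma 2.1].

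### 1.1 Our Contributions

We develop an index, PANEL-PPR, that is built around random samples of *sources* shared by all targets.

• **One random endpoint.** With $\tilde O(m+m^2/(\delta T^3))$ words we obtain expected time $\tilde O(T)$. This holds for every target and a random source, and also for every source and a random target (Theorem 1). The distribution is arbitrary, so the result covers targets sampled by PageRank, as in the experiments of [1]. Near-linear storage gives $T=(m/\delta)^{1/3}$.

• **Every pair, at every density.** We obtain worst-case time $\tilde O(T)$ with $\tilde O(m+n^2/(\delta T^2))$ words (Theorem 2). The second term does not depend on the number of edges. Together with a bound for sparser graphs, this gives time $\tilde O(n^{6/7})$ in near-linear storage on all graphs at $\delta=1/n$ (Corollary 1). The result extends to keyword search (Corollary 2).

• **The storage question.** Lofgren [3, §7.2.2] asked whether the $O(n\sqrt m)$ storage used for query time $O(\sqrt m)$ at $\delta=1/n$ can be reduced. Theorem 2 gives that time, up to logarithms, with $\tilde O(m+n^3/m)$ words. This is polynomially smaller for $m=n^a$ with $4/3<a<2$, and near-linear for $a\ge 3/2$.

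The table shows query times for $\delta=1/n$ and $\tilde O(m)$ storage, omitting logarithms.

| Edges | Best earlier bound known to us | One random endpoint | Every pair |
|---|---|---|---|
| $n$ | $n$ | $n^{2/3}$ | $n^{4/5}$ |
| $n^{9/7}$ | $n$ | $n^{16/21}$ | $n^{6/7}$ |
| $n^{3/2}$ | $n$ | $n^{3/4}$ | $n^{3/4}$ |

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph without parallel edges, in which every node $u$ has out-degree $d_u\ge1$. We write $\mathcal N^{out}(u)$, $\mathcal N^{in}(u)$ and $d^{in}(u)$ for its neighborhoods and in-degree. A *walk* stops with probability $\alpha$ before each step, and otherwise moves to a uniform out-neighbor. The PPR $\pi_u(v)$ is the probability that a walk from $u$ stops at $v$. Note that $\pi_v(v)\ge\alpha$.

We allow the target to be a nonempty set $K\subseteq V$, stored as a dictionary. Until Section 5, $K=\{t\}$. For the target under discussion, put
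$$h(u)=\sum_{t\in K}\pi_u(t),\qquad \varphi=\sum_u h(u),\qquad \Phi=\sum_u(1+d^{in}(u))\,h(u).$$
Summing over all single-node targets gives
$$\sum\varphi=n,\qquad \sum\Phi=n+m\le 2m. \tag{1}$$

Fix constants $\alpha,\epsilon\in(0,1)$ and a threshold $\delta\in(0,1]$. An estimate of $h(s)$ is *accurate* if its error is at most $\epsilon\max\{h(s),\delta\}$.

Let $\lambda=\lceil c\log(2m/\delta)\rceil$ for a large constant $c$. The notation $\tilde O$ hides powers of $\lambda$. "With high probability" (w.h.p.) means with probability at least $1-(\delta/2m)^{c'}$, where $c'$ grows with $c$. Probabilities are over both preprocessing and query. By Markov's inequality and a union bound, the index is then w.h.p. one for which *every* query succeeds w.h.p. over its own coins. A query that runs too long can fall back on power iteration, in $\tilde O(m)$ time, so failures do not affect expected running times.

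Preprocessing computes PPR values exactly, by linear algebra. Queries use stored reals only as parameters, as sampling weights and in sums of nonnegative terms. Floating-point words of $O(\lambda)$ bits therefore suffice, and we ignore rounding.

We use the following consequence of the Chernoff bounds [14, Theorem 1.1].

**Lemma 1.** *Let $Y$ be a sum of independent nonnegative variables, each either constant or bounded by $O(\Delta/\lambda)$. If $\mathbb E Y=O(\Delta)$, then w.h.p. $|Y-\mathbb EY|\le\epsilon\Delta/16$.*

### 2.1 Existing Approaches for PPR Estimation

**Reverse push** [6] starts from $p=0$ and $r=\mathbf 1_K$. While some $r(v)$ exceeds a threshold $\rho$, it removes the amount $b=r(v)$ from $r(v)$, adds $\alpha b$ to $p(v)$, and adds $(1-\alpha)b/d_u$ to $r(u)$ for each $u\in\mathcal N^{in}(v)$. It maintains
$$h(u)=p(u)+\sum_v\pi_u(v)\,r(v)\qquad\text{for all }u. \tag{2}$$
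Hence $p\le h$ and $r\le h/\alpha$. Each push at $v$ adds more than $\alpha\rho$ to $p(v)$, so the running time is $\tilde O(\Phi/\rho)$ and $|\operatorname{supp}p|\le\varphi/(\alpha\rho)$. For $\rho=1$ there is nothing to compute.

The estimator of [2], which simplifies FAST-PPR, evaluates the sum in (2) by walks from $s$. Given a time budget $T\ge 1$, call a target **light** if $\Phi\le\delta T^2$. For a light target, take $\rho=\min\{1,\Phi/T\}\le\delta T$ and use $\lceil\lambda T\rceil$ walks. By Lemma 1 with $\Delta=\max\{h(s),\delta\}$, this gives an accurate estimate w.h.p. in $\tilde O(T)$ time.

**Forward push** [7] starts from $a=0$ and $x=\mathbf e_s$. While some $x(v)$ exceeds $\theta d_v$, it removes $b=x(v)$ from $x(v)$, adds $\alpha b$ to $a(v)$, and adds $(1-\alpha)b/d_v$ to $x(u)$ for each $u\in\mathcal N^{out}(v)$. It maintains $\pi_s=a+\sum_v x(v)\pi_v$. For $\theta\le1$ it takes $\tilde O(1/\theta)$ time, and it ends with
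$$h(s)=a(K)+\sum_v x(v)h(v), \tag{3}$$
$$(1-\alpha)\theta\le x(v)\le\min\{\theta d_v,\ \pi_s(v)/\alpha\}\quad\text{whenever }x(v)>0. \tag{4}$$

Earlier indexes store reverse vectors for all targets [1, 2], or partial results for selected hubs [8, 9]. We know of no analysis of these methods that gives a polynomial speedup for arbitrary targets on all graphs in near-linear storage.

Several of our ingredients come from elsewhere.

- The instance-optimal, index-free algorithm of [5] combines both pushes with walks.
- Pruning a search with landmarks is familiar from shortest paths [12].
- Our symmetry argument and our repeated halving follow the sampling method of Thorup and Zwick [11].
- Answering a query with the help of other stored negative queries appears in a set-disjointness protocol of [13].
- Section 4.2 uses sampled reverse edges, as in [10], and edge lookups against the target set, as in [4].

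### 2.2 Intuition for our approach

A query is hard when $t$ is popular but $\pi_s(t)$ is small. For each target, we take those members of a sample of $N$ sources that have small PPR to it, and call them *landmarks*. We store a sample of the nodes through which their walks reach the target. Wherever the landmarks together place more probability than $s$ does, this stored sample also serves $s$.

A random source behaves like one more member of the sample. It therefore outweighs the landmarks on only about $m/N$ edges. After a forward push of cost $T$, just $m/(NT)$ of its probability remains to be handled by a bidirectional search. That search costs about $\sqrt{m\Phi/(NT\delta)}$, which is at most $T$ once $N\ge m\Phi/(\delta T^3)$.

The difficulty is to find out where the landmarks dominate, at $T$ nodes and in $\tilde O(T)$ total time. For this we draw the landmarks of all targets from one common sample. We can then afford to store a time-reversed walk that leads from any node back to that sample.

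### 2.3 Additional Definitions

The *scales* are the numbers $\Delta=\delta,2\delta,4\delta,\dots$, up to the first that is at least 1. Let $X_\Delta=\{u:h(u)\le\Delta\}$.

**Lemma 2.** *To obtain an accurate estimate, it suffices to estimate $h(s)$ within $\epsilon\Delta/8$ at each scale $\Delta$ for which $s\in X_\Delta$.*

*Proof.* Go down from the largest scale, at which $s\in X_\Delta$. If the estimate exceeds $3\Delta/8$, then $h(s)\ge\Delta/4$, so the estimate is accurate and we return it. We also return it if $\Delta=\delta$. Otherwise $h(s)\le\Delta/2$, and we move to the next scale. ∎

**Definition 1 (Panel).** A *panel* of size $N\le 2n$ from a distribution $\mu$ is a sequence $z_1,\dots,z_N$ of independent samples from $\mu$. Its *weight* at $v$ is $w(v)=\sum_i\pi_{z_i}(v)$.

Let $c_v$ be the number of occurrences of $v$ in the panel. Then
$$w(v)=\alpha c_v+(1-\alpha)\sum_{u\in\mathcal N^{in}(v)}w(u)/d_u .$$
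A *reverse walk* at $v$ stops with probability $\alpha c_v/w(v)$, and moves to $u\in\mathcal N^{in}(v)$ with probability $(1-\alpha)w(u)/(d_uw(v))$. The weights telescope along any path. Thus a reverse walk from $v$ stops at $u$ with probability
$$c_u\,\pi_u(v)/w(v), \tag{5}$$
and it takes at least $\ell$ steps with probability at most $N(1-\alpha)^\ell/w(v)$. We store $w$ and the prefix sums of the transition probabilities, in $O(m)$ words. The whole index will contain only $\tilde O(1)$ panels.

**Definition 2 (Record).** Fix a target, a scale $\Delta$, a panel and a set $X\subseteq X_\Delta$. The *landmarks* are the entries $z_i\in X$, counted with multiplicity. Put
$$g(v)=\sum_{i:\,z_i\in X}\pi_{z_i}(v),\qquad q(v)=\min\{1,\ \lambda g(v)h(v)/\Delta\}.$$
The *record* consists of a pointer to the panel, a dictionary of the landmarks, and a set $Q$ containing each $v$ independently with probability $q(v)$. For $v\in Q$ it stores $h(v)$ and $q(v)$.

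The sets $Q$ are always drawn last, after all panels and all sets $X$ have been chosen.

**Lemma 3.** *A record with $k$ landmarks has size $\tilde O(k+1)$ w.h.p.*

*Proof.* Let $W$ be the transition matrix, and let $\Pi=\sum_\ell\alpha(1-\alpha)^\ell W^\ell$ be the matrix of PPR values. Then
$$\Pi^2=\sum_\ell\alpha(\ell+1)\cdot\alpha(1-\alpha)^\ell W^\ell .$$
Splitting this sum at $\ell=L$ gives
$$\sum_v\pi_u(v)h(v)\le\alpha L\,h(u)+(1+\alpha L)(1-\alpha)^L .$$
For $u\in X_\Delta$ and a suitable $L=O(\lambda)$, the right side is $O(\lambda\Delta)$. Hence $\sum_vq(v)=O(\lambda^2k)$, and a Chernoff bound finishes the proof. ∎

The vector $g$ is not stored. We compare $g(v)$ with a number $\tau$ by the following procedure.

> **TEST$(v,\tau)$.** If $w(v)<\tau$, return LOW. Otherwise draw up to $\lceil\lambda w(v)/\tau\rceil$ reverse walks from $v$. Return HIGH as soon as $\lambda$ of them have stopped at landmarks. Return LOW if this never happens.

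**Lemma 4.** *Let $\tau\ge(\delta/2m)^{O(1)}$. W.h.p., HIGH implies $g(v)\ge\tau/2$, LOW implies $g(v)\le2\tau$, and the time is $\tilde O\big(1+w(v)/(\tau+g(v))\big)$.*

*Proof.* If $w(v)<\tau$, the claim follows from $g\le w$. Otherwise each reverse walk has length $\tilde O(1)$ w.h.p., and by (5) it stops at a landmark with probability $g(v)/w(v)$.

If $g(v)<\tau/2$, the expected number of successes is at most $(\lambda+1)/2$, so the answer is LOW w.h.p. If $g(v)>2\tau$, the first $\lceil2\lambda w(v)/g(v)\rceil$ walks contain $\lambda$ successes w.h.p. This also bounds the time when $g(v)>2\tau$. When $g(v)\le2\tau$, the limit on the number of walks bounds it. ∎

### 2.4 The Share of a Random Source

Given a record, define the *share* of $s$ at $v$ by
$$\omega_s(v)=\frac{\pi_s(v)}{\pi_s(v)+g(v)},$$
with $0/0=0$. Our running times depend on three sums of shares:
$$L_V(s)=\sum_v\omega_s(v),\qquad L_E(s)=\sum_vd_v\,\omega_s(v),\qquad L_W(s)=\sum_vw(v)\,\omega_s(v).$$
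The first two measure the part of the graph that the record fails to cover. The third measures the cost of the tests.

**Proposition 1.** *Fix $X$, and draw $s$ and a panel of size $N$ independently from $\mu$. Then*
$$\mathbb E[\mathbf 1_{s\in X}L_V(s)]\le \frac nN,\qquad \mathbb E[\mathbf 1_{s\in X}L_E(s)]\le \frac mN,\qquad \mathbb E[\mathbf 1_{s\in X}L_W(s)]\le1 .$$

*Proof.* Write $z_0=s$. For $0\le i\le N$, put
$$y_i(v)=\mathbf 1_{z_i\in X}\,\pi_{z_i}(v),\qquad \omega^i(v)=y_i(v)\Big/\sum_{j=0}^Ny_j(v).$$
Then $\omega^0(v)=\mathbf 1_{s\in X}\,\omega_s(v)$ and $\sum_i\omega^i(v)\le1$. The $z_i$ are exchangeable, so $\mathbb E\,\omega^0(v)\le1/(N+1)$. This gives the first two bounds.

For the third, let $w^+(v)=\sum_{i=0}^N\pi_{z_i}(v)\ge w(v)$. This function is symmetric in $z_0,\dots,z_N$, so
$$\mathbb E[w^+(v)\,\omega^0(v)]=\frac{1}{N+1}\,\mathbb E\Big[w^+(v)\sum_i\omega^i(v)\Big]\le\frac{\mathbb E\,w^+(v)}{N+1}.$$
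Sum over $v$, using $\sum_vw^+(v)=N+1$. ∎

## 3 The PANEL-PPR Algorithm

• **Inputs:** a source $s$, a record for target $K$ at scale $\Delta$, a forward threshold $\theta\in[\delta/m,1]$ and a budget $T\ge1$.

• **Output:** an estimate of $h(s)$.

> **Algorithm 1: PANEL-PPR**
>
> 1. Run forward push from $s$ with threshold $\theta$, obtaining $(a,x)$.
> 2. Run TEST$(v,x(v))$ for each $v$ with $x(v)>0$. Let $H$ be the set of HIGH nodes. Let $x'$ be the restriction of $x$ to the LOW nodes, and let $|x'|$ be its sum.
> 3. Set $Y_1=\sum_{v\in H\cap Q}x(v)h(v)/q(v)$.
> 4. Run reverse push with $\rho=\min\{1,\Phi/T\}$, obtaining $(p,r)$.
> 5. Generate $k=\lceil\lambda|x'|\rho/\Delta\rceil$ walks with starts drawn from $x'/|x'|$. Let $u_1,\dots,u_k$ be their endpoints.
> 6. Set $Y_2=\sum_vx'(v)p(v)+(|x'|/k)\sum_ir(u_i)$, or $Y_2=0$ if $x'=0$.
> 7. Return $a(K)+Y_1+Y_2$.

### 3.1 Accuracy and Running-time of PANEL-PPR

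**Lemma 5.** *If $s\in X_\Delta$, then w.h.p. Algorithm 1 has error at most $\epsilon\Delta/8$ and takes time*
$$\tilde O\left(T+\frac{1+L_W(s)}{\theta}+\frac{\theta\,L_E(s)\,\Phi}{\delta T}\right). \tag{6}$$

*Proof.* Condition on the outcomes of the tests, which are independent of $Q$, and assume that they satisfy Lemma 4.

*Accuracy.* For $v\in H$ we have $x(v)\le2g(v)$. So $q(v)>0$ whenever $h(v)>0$, and $\mathbb EY_1=\sum_{v\in H}x(v)h(v)$. A term of $Y_1$ with $q(v)<1$ is at most $x(v)\Delta/(\lambda g(v))\le2\Delta/\lambda$.

By (2), $\mathbb EY_2=\sum_vx'(v)h(v)$. Each random term of $Y_2$ is at most $|x'|\rho/k\le\Delta/\lambda$. Both means are at most $h(s)\le\Delta$. Lemma 1 and (3) now bound the error.

*Time.* Steps 1, 3 and 4 take $\tilde O(1/\theta+T)$ time. Since $x(v)\le\pi_s(v)/\alpha$,
$$\frac{x(v)}{x(v)+g(v)}\le\frac{\omega_s(v)}{\alpha}. \tag{7}$$
Together with the lower bound in (4), this gives $w(v)/(x(v)+g(v))=O(w(v)\omega_s(v)/\theta)$. There are $O(1/\theta)$ tests, so Step 2 takes $\tilde O((1+L_W(s))/\theta)$ time.

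At a LOW node $g(v)\le2x(v)$, so (7) gives $\omega_s(v)\ge\alpha/3$. Therefore
$$|x'|\le\sum_{v\text{ LOW}}\theta d_v\le3\theta L_E(s)/\alpha .$$
Since $\rho\le\Phi/T$ and $\Delta\ge\delta$, the walks of Step 5 are within (6). ∎

### 3.2 One Random Endpoint

**Theorem 1.** *Let $\mu$ be a distribution on $V$ and let $1\le T\le m$. In polynomial time we can build an index of $\tilde O(m+m^2/(\delta T^3))$ words such that w.h.p. the following hold. Every query is accurate w.h.p., and:*

*(a) for every target $t$, the expected query time for $s\sim\mu$ is $\tilde O(T)$;*

*(b) for every source $s$, the expected query time for $t\sim\mu$ is $\tilde O(T)$.*

*In particular, $\tilde O(m)$ words give expected time $\tilde O((m/\delta)^{1/3})$.*

*Proof.* We build one index for each part. A query can run both in parallel.

(a) Store $\Phi$ for every target, and answer light targets as in Section 2.1. For any other target, let $N$ be the least power of two that is at least $m\Phi/(\delta T^3)$. This ratio exceeds $m/T\ge1$. If $N>n$, store the whole vector $h$.

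For the remaining targets, draw $\lambda$ independent panels from $\mu$ for each power of two up to $n$. All targets share these panels. At scale $\Delta$ we use $X=X_\Delta$, a panel of size $N$, and $\theta=1/T$. By the choice of $N$, the bound (6) is $\tilde O(\mathrm{cost}(s))$, where
$$\mathrm{cost}(s)=T\big(1+L_W(s)+N L_E(s)/m\big).$$

By Proposition 1, the quantity $\sum_{s\in X_\Delta}\mu(s)\,\mathrm{cost}(s)$ has expectation at most $3T$ over the panel. So w.h.p. it is at most $6T$ for one of the $\lambda$ panels of size $N$. We build the record on that panel. Lemma 2 visits only scales with $s\in X_\Delta$, and there are $\tilde O(1)$ scales. Accuracy and the time bound now follow from Lemma 5.

The panels take $\tilde O(m)$ words. By Lemma 3, each target that is not light takes $\tilde O(N)$ words. By (1), these sum to $\tilde O(m^2/(\delta T^3))$.

(b) Start with $V_0=V$. Given a nonempty $V_j$, build the index of part (a) for the uniform distribution on $V_j$. That construction gives a computable bound on the time of each pair $(s,t)$. For every $t$, the average of this bound over $s\in V_j$ is at most some $T'=\tilde O(T)$.

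Now average over $t\sim\mu$ as well. By Markov's inequality, at least half of the sources in $V_j$ have average bound at most $2T'$ over $t\sim\mu$. Assign these sources to index $j$, and let $V_{j+1}$ consist of the others. After $O(\log n)$ rounds every source is assigned. A query uses the index of its source.

For the last statement take $T=(m/\delta)^{1/3}$. If this exceeds $m$, use power iteration. ∎

## 4 Worst-Case Guarantees

If the source and target are chosen together, the source may belong to a small set that depends on the target. We handle such sets with larger panels, and store the answers for the very smallest sets.

### 4.1 Covering All Sources

For each round $j\le1+\log_2n$ and each power of two $N\le2n$, draw $\lambda$ independent panels of size $N$ from the uniform distribution on $V$. These take $\tilde O(m)$ words and are shared by all targets.

**Lemma 6.** *Fix a target, a scale $\Delta$ and an integer $B\ge1$. W.h.p. we can find $O(\log n)$ records, of total size $\tilde O(B)$, with the following property. For all but at most $B$ sources $s\in X_\Delta$, one of the records satisfies*
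$$L_V(s)\le24n/B,\qquad L_E(s)\le24m/B,\qquad L_W(s)\le24n/B. \tag{8}$$

*Proof.* Start with $X=X_\Delta$, and stop when $|X|\le B$. In each round, let $N$ be the power of two in $[Bn/|X|,\,2Bn/|X|)$. The set $X$ depends only on earlier rounds, so it is independent of this round's panels.

Consider one panel of size $N$, and put
$$\ell(s)=L_V(s)/n+L_E(s)/m+L_W(s)/n .$$
For uniform $s\in X$, Proposition 1 gives
$$\mathbb E\,\ell(s)\le\frac n{|X|}\left(\frac2N+\frac1n\right)\le\frac3B .$$
The expected fraction of $X$ with $\ell(s)>24/B$ is therefore at most $1/8$. With probability at least $3/4$, this fraction is at most $1/2$. The expected number of landmarks is below $2B$, so with probability at least $3/4$ there are at most $8B$.

Both events hold with probability at least $1/2$, so w.h.p. they hold for one of the $\lambda$ panels. Keep the record for that panel, and replace $X$ by $\{s\in X:\ell(s)>24/B\}$. Each round at least halves $|X|$, and Lemma 3 bounds the size. ∎

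We store $h(s)$ for the exceptional sources. For any other source, a query runs with all $O(\log n)$ records in parallel and takes the first answer. This is valid because the accuracy guarantees of Lemma 5, and of Lemma 7 below, hold for every record and every $s\in X_\Delta$.

### 4.2 A Trade-off Independent of the Degrees

Both pushes scan whole adjacency lists, which is too slow on dense graphs. We now avoid all pushes at query time.

Let $1\le T\le\min\{n,1/\delta\}$, and consider a target with $\varphi<\delta T^2$. Put
$$\tau=\delta T/\varphi>1/T .$$
During preprocessing, run reverse push with $\rho=\delta T/2<1$, and let $P=\operatorname{supp}p$. Then $K\subseteq P$ and $|P|=O(1/\tau)$. Store $p$ and $r$ on $P$. In each record, also store $r(v)$ for $v\in Q$.

The set $P$ plays the role of the target set of FAST-PPR. Its frontier may be too large to store, but the residuals there are determined by $p$. Indeed, the total amount pushed from $v$ is $p(v)/\alpha$. So for $u\notin P$,
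$$r(u)=f(u),\qquad\text{where}\quad f(u)=\frac{1-\alpha}{\alpha\,d_u}\sum_{v\in\mathcal N^{out}(u)\cap P}p(v). \tag{9}$$
Since $p\le h$, we have $f\le h/\alpha$ on all of $V$. Hence $M=\sum_{u\in V}f(u)\le\varphi/\alpha$.

Two shared tables of size $O(m)$ let us use (9).

- A dictionary of the edges lets us evaluate $f(u)$ in $\tilde O(|P|)$ time.
- Prefix sums of $1/d_u$ along each in-list let us sample $u$ with probability $f(u)/M$. First choose $v\in P$ with probability proportional to $p(v)\sum_{u\in\mathcal N^{in}(v)}1/d_u$. Then choose $u\in\mathcal N^{in}(v)$ with probability proportional to $1/d_u$. After $\tilde O(|P|)$ setup, each sample takes $\tilde O(1)$ time.

> **Algorithm 2: FRONTIER-PANEL-PPR**
>
> 1. Generate $\lceil\lambda T\rceil$ walks from $s$, and let $\hat\pi$ be the empirical distribution of their endpoints. Set $A=\{u\notin P:\hat\pi(u)\ge\tau\}$.
> 2. Run TEST$(u,\hat\pi(u))$ for each $u\in A$.
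> 3. Draw $D=\lceil\lambda M\tau/\Delta\rceil$ samples from $f/M$. Let $D_u$ be the number equal to $u$.
> 4. Define a sparse vector $y$ as follows.
>    - For $u\in P$, let $y(u)=r(u)$, which is stored.
>    - For LOW $u\in A$, let $y(u)=r(u)$, computed by (9).
>    - For HIGH $u\in A$, let $y(u)=r(u)/q(u)$ if $u\in Q$, and $0$ otherwise.
>    - For every other $u$, let $y(u)=MD_u/D$, or $0$ if $M=0$.
> 5. Generate $\lceil\lambda T\rceil$ fresh walks from $s$. Return $p(s)$ plus the average of $y$ over their endpoints.

**Lemma 7.** *If $s\in X_\Delta$, then w.h.p. Algorithm 2 has error at most $\epsilon\Delta/8$ and takes time $\tilde O\big(T+(L_V(s)+L_W(s))/\tau\big)$.*

*Proof.* By Lemma 1, w.h.p. $|\hat\pi(u)-\pi_s(u)|\le\frac12\max\{\pi_s(u),1/T\}$ for all $u$. Since $\tau>1/T$, it follows that
$$\tfrac12\hat\pi(u)\le\pi_s(u)\le2\hat\pi(u)\ \text{ for }u\in A,\qquad \pi_s(u)\le2\tau\ \text{ for }u\notin A\cup P .$$
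Condition on Steps 1 and 2, and assume these bounds and Lemma 4. A HIGH node then has $g(u)\ge\hat\pi(u)/2\ge\max\{\pi_s(u)/4,\,1/(2T)\}$. A LOW node has $g(u)\le4\pi_s(u)$.

*Replacing $r$ by $y$.* We have $\mathbb Ey(u)=r(u)$ for every $u$. For a HIGH node with $q(u)=0$, this holds because $r(u)\le h(u)/\alpha=0$. By (2), the sum $Y=\sum_u\pi_s(u)y(u)$ therefore has mean $h(s)-p(s)\le\Delta$.

The random terms of $Y$ are independent, and of two kinds. A HIGH node with $0<q(u)<1$ contributes at most
$$\pi_s(u)\,\frac{r(u)}{q(u)}\le\frac{\pi_s(u)\,\Delta}{\alpha\lambda g(u)}\le\frac{4\Delta}{\alpha\lambda}.$$
A sample from Step 3 contributes at most $2\tau M/D\le2\Delta/\lambda$. So w.h.p. $Y$ is within $\epsilon\Delta/16$ of its mean.

*Estimating $Y$.* We claim that w.h.p. $y(u)=O(\Delta T)$ for all $u$.

- If $y(u)=r(u)$, this follows from $r(u)\le\delta T$.
- At a HIGH node with $q(u)<1$, we have $y(u)\le\Delta/(\alpha\lambda g(u))\le2\Delta T/\alpha$.
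- Outside $A\cup P$, $y(u)$ is a sum of independent terms of size at most $M/D\le\Delta T/\lambda$, with mean $r(u)\le\Delta T$. Lemma 1 applies with $\Delta T$ in place of $\Delta$.

Given such a $y$, each walk in Step 5 contributes $O(\Delta/\lambda)$ to an average with mean $Y\le2\Delta$. This adds an error of at most $\epsilon\Delta/16$ w.h.p.

*Time.* Both $|A|$ and $|P|$ are $O(1/\tau)=O(T)$, and $D=O(1+\lambda\varphi\tau/\delta)=\tilde O(T)$. For $u\in A$,
$$\frac{w(u)}{\hat\pi(u)+g(u)}\le\frac{2w(u)\,\omega_s(u)}{\hat\pi(u)}\le\frac{2w(u)\,\omega_s(u)}{\tau}.$$
So the tests take $\tilde O(T+L_W(s)/\tau)$ time. A LOW node has $\omega_s(u)\ge1/5$, so there are at most $5L_V(s)$ of them. Each is evaluated in $\tilde O(1/\tau)$ time. ∎

**Theorem 2.** *For every $1\le T\le\min\{n,1/\delta\}$, we can build in polynomial time an index of $\tilde O(m+n^2/(\delta T^2))$ words that w.h.p. answers any given query $(s,t)$ accurately in $\tilde O(T)$ time.*

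*Proof.* For each target, put $B=\lceil n\varphi/(\delta T^2)\rceil$. If $\varphi\ge\delta T^2$, then $B\ge n$ and we store all of $h$. Otherwise apply Lemma 6 at every scale, and use Algorithm 2 with Lemma 2.

The stored values on $P$ take $O(\varphi/(\delta T))=O(B)$ words, because $T\le n$. So each target takes $\tilde O(B)$ words, and (1) gives the total. By (8) and Lemma 7, the time is $\tilde O(T+n/(B\tau))$. Finally,
$$\frac n{B\tau}\le\frac{\delta T^2}{\varphi}\cdot\frac{\varphi}{\delta T}=T. \qquad ∎$$

### 4.3 Near-Linear Storage on Every Graph

On sparser graphs, Algorithm 1 gives the better bound.

**Theorem 3.** *We can build in polynomial time an index of $\tilde O(m)$ words that w.h.p. answers any given query accurately in $\tilde O((nm/\delta^2)^{1/5})$ time.*

*Proof.* Let $T=(nm/\delta^2)^{1/5}$. Answer light targets as in Section 2.1, and store all of $h$ when $\Phi\ge n$.

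The remaining targets have $\delta T^2<\Phi<n$. For these, apply Lemma 6 at every scale with $B=\lceil\Phi\rceil$, and run Algorithm 1 with $\theta=\delta T^2/m\in[\delta/m,1]$. By (1), the storage is $\tilde O(m)$. By (8), and since $B\le n$, the last two terms of (6) are
$$O\!\left(\frac n{B\theta}\right)=O\!\left(\frac{nm}{\delta^2T^4}\right)=O(T)\qquad\text{and}\qquad O\!\left(\frac{\theta m\Phi}{B\delta T}\right)=O(T). \qquad ∎$$

**Corollary 1.** *Let $\delta=1/n$. Every directed graph has an index of $\tilde O(m)$ words, constructible in polynomial time, that w.h.p. answers any given query accurately in time*
$$\tilde O\Big(\min\big\{(n^3m)^{1/5},\ (n^3/m)^{1/2}\big\}\Big)\le\tilde O(n^{6/7}).$$

*Proof.* Use Theorem 3, or Theorem 2 with $T=(n^3/m)^{1/2}\le n$. The first bound increases with $m$ and the second decreases. Both equal $n^{6/7}$ at $m=n^{9/7}$. ∎

## 5 Further Variants and Limitations

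### 5.1 Personalized Search

In personalized search, a keyword selects a set $K$ of candidates, and the searcher wants those that hold a noticeable part of $\pi_s(K)$. The sampler of [2] finds them in $O(\sqrt m)$ time, using $O(n\sqrt m)$ storage for name search. Our index is slower, but needs only near-linear storage.

**Corollary 2.** *Suppose that polynomially many keyword sets are known in advance, with each node in at most $\gamma\ge1$ of them. There is an index of $\tilde O(\gamma m)$ words with the following guarantee. Given $s$, a keyword set $K$ and $\psi\in(0,1]$, let $\xi=\max\{1/n,\psi\,\pi_s(K)\}$. W.h.p., in time $\tilde O(n^{6/7}/\psi)$, the index reports every $t\in K$ with $\pi_s(t)\ge\xi$ and none with $\pi_s(t)<\xi/3$.*

*Proof.* We use the dyadic search of [15]. Build a balanced binary tree over each keyword set, and treat the set at each tree node as a target. Each graph node lies in $O(\gamma\log n)$ targets, so the sums in (1) grow by this factor. The proof of Corollary 1 is otherwise unchanged. Take $\epsilon=1/10$ and $\delta=1/n$.

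An estimate of $\pi_s(K)$ gives a value $\hat\xi\in[0.9\xi,1.1\xi]$. Descend from the root, keeping a set if its estimate is at least $\hat\xi/2$. A set of PPR at least $\xi$ has estimate at least $0.9\xi$, so it is kept. A set of PPR below $\xi/3$ has estimate below $\xi/3+\xi/10<0.45\xi$, so it is dropped. The sets at one depth are disjoint, so at most $3/\psi$ of them are kept. Report the leaves that are kept. ∎

### 5.2 What Remains Open

We prove no matching lower bounds. On sparse graphs, our bounds do not reach the $\tilde O(1/\sqrt\delta)$ time of the stored oracles of [1] in near-linear storage, and they leave Lofgren's question open for $m\le n^{4/3}$. We have not optimized the preprocessing time or the logarithmic factors, and we report no experiments.
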